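\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dvg}{\operatorname{div}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bn}{\mathbf n}
\newcommand{\bp}{\bm p}
\newcommand{\bq}{\bm q}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Adaptive BDDC/FETI-DP Preconditioners for Saddle Point and Nonsymmetric Systems with Nonnegative Subdomain Energies, with Application to the Biot and Biot--Stokes Models}
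\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop an adaptive dual-primal method for every nonsingular linear system that is assembled from subdomain matrices with positive semidefinite symmetric part, possibly after a change of sign in the constraint equations. This class contains the three-field Biot model with arbitrary coefficient fields, the Stokes and skew-symmetrized Oseen equations with continuous pressures, and their couplings. One group of unknowns is torn and the other is kept continuous; a nonsymmetric system is first paired with its transpose. The result is a positive definite interface problem whose energy is a sum of nonnegative subdomain energies. Local eigenvalue problems with a tolerance $\tau\ge1$ select the constraints, and the preconditioned spectrum lies in $[1,m^2\tau]$, where $m$ is the largest number of faces, edges and vertices of a subdomain. No inf-sup constant, regularity estimate or restriction on the subdomain size enters. Within this family of methods, no rule based on the same local data can guarantee the upper bound $\tau$ with fewer constraints. We then bound the coarse space for Taylor--Hood discretizations of Biot's model coupled to a free fluid. Along the interface we assume shape-regular cells, each with a stable quasi-uniform mesh, bounded contrast of shear modulus and permeability, and bounded Reynolds number. A tolerance $C(1+\log(H/h))^2$ then selects a bounded number of constraints per cell. This holds for arbitrary jumps between cells, arbitrary elementwise compressibility, storage, Biot--Willis and slip coefficients, and any arrangement of fluid and porous cells.
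\end{abstract}

\section{Introduction}
Biot's equations govern the slow deformation of a fluid-saturated solid. Their three-field form, with displacement, total pressure and pore pressure as unknowns \cite{LMW,OR}, can be discretized without locking by Stokes elements and is readily coupled to a free fluid \cite{BHKMR}. In rocks and tissues the coefficients vary over many orders of magnitude, and neither the materials nor the fluid-filled cavities follow the partition used by a parallel solver. The linear systems are indefinite, and they become nonsymmetric when convection is included.

For symmetric positive definite problems such heterogeneity is well understood. The BDDC \cite{D} and FETI-DP \cite{FLLPR} methods can select their coarse spaces from local eigenvalue problems. The condition number is then at most a chosen tolerance times a factor that depends only on the partition; see \cite{MS1,KCW,PD}. The proofs rest on the fact that the energy is a sum of nonnegative subdomain energies.

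Less is known for saddle point problems. With discontinuous pressures the iteration can be confined to a subspace on which the problem is definite \cite{LW}, and adaptivity carries over \cite{ZT,BKL}. For continuous pressures, Li and Tu \cite{LT} found that tearing only the velocity gives an interface system to which conjugate gradients apply. This approach was extended to almost incompressible elasticity in \cite{WZSP}, and to Biot's model by Chu, Pavarino and Zampini \cite{CPZ}, who use BDDC blocks for the two pressures and a FETI-DP block for the multipliers. The lower eigenvalue bounds in these works depend on a global inf-sup condition, and this shows in computations. In \cite[Section 6]{CPZ} the smallest eigenvalue falls from $0.24$ to $0.03$ as the jumps in Young's modulus grow, and under Dirichlet conditions it tends to zero in the incompressible limit. For overlapping subdomains, Nataf and Tournier \cite{NT} give an adaptive method for symmetric saddle point problems with a definite leading block, using two coarse spaces and nested iterations. For the Biot--Stokes coupling, \cite{BHKMR} gives a parameter-robust block preconditioner with a fractional interface operator, and \cite{GJY} studies domain decomposition.

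For nonsymmetric problems the usual analysis treats the skew part as a perturbation. The BDDC bounds of \cite{TL,Cplx} require small subdomains. The spectral coarse spaces of \cite{BDGMS} require a subdomain size and a tolerance that are restricted in terms of the coefficients and a global stability constant. The bounds of \cite{Sp,NP} contain a global measure of the distance from a positive definite matrix. One can also pass to the normal equations \cite{AJS}, but their local matrices annihilate every local solution of the homogeneous equation, so the local null spaces grow under refinement.

This paper extends the adaptive dual-primal theory to both kinds of problem, with no global constant. The starting point is that the reduced system of \cite{CPZ} is itself a sum of nonnegative subdomain energies, provided that tractions and pressures are treated together as a single interface variable. We prove three results.

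First, consider any nonsingular system assembled from symmetric saddle point matrices with semidefinite diagonal blocks of opposite signs, or from matrices with positive semidefinite symmetric part. We reduce it to a positive definite system and construct a preconditioner with spectrum in $[1,m^2\tau]$ (Theorem \ref{thm:main}). The solver is a single conjugate gradient iteration with exact subdomain and coarse solves.

Second, the number of constraints is the least with which a method of this family, using the same local data, can guarantee the upper bound $\tau$ (Proposition \ref{prop:min}).

Third, the coarse space is small for Taylor--Hood discretizations of the Biot, Biot--Stokes and Biot--Oseen models. Suppose that the interface is lined by shape-regular cells, each with a stable quasi-uniform mesh, bounded contrast of shear modulus and permeability, and bounded Reynolds number. Then the condition number bound $Cm^2(1+\log(H/h))^2$ is reached with a bounded number of constraints per cell (Theorem \ref{thm:size}). The constants do not depend on jumps between cells, on the elementwise values of the other parameters, or on any coefficient away from the interface. We are not aware of an earlier bound of this kind for the coupled models.

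Several ingredients are borrowed. Exchanging a variable with its flux, and pairing an operator with its transpose, are classical ways to obtain minimum principles for composites \cite{CG,Mi,FP}. The reduced system is essentially that of \cite{LT,WZSP,CPZ}. Once the subdomain energies are identified, the scaling, the eigenvalue problems and the abstract estimate follow \cite{DW,MS2,PD}, with changes needed because our energies are defined only on subspaces. Coefficient assumptions confined to a layer along the interface go back to \cite{PS}.

Section \ref{sec:model} describes the discrete models and the algebraic setting. Section \ref{sec:reduced} derives the reduced system, and Section \ref{sec:prec} defines the preconditioner. The eigenvalue bounds are proved in Section \ref{sec:conv}, and the size of the coarse space is estimated in Section \ref{sec:size}.

\section{Mixed finite element discretization and algebraic setting}\label{sec:model}

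\subsection{The coupled model}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a polytope with a conforming simplicial mesh $\mathcal T_h$. Each element is either porous or fluid. The two kinds fill regions $\Omega_p$ and $\Omega_f$, either of which may be empty, and $\Sigma$ is the union of the facets between them. Independently of this, the elements are grouped into nonoverlapping subdomains $\Omega_1,\dots,\Omega_N$.

We consider one implicit time step. The field $\bu$ is the solid displacement in $\Omega_p$, and the time step times the fluid velocity in $\Omega_f$. The field $\xi$ is the total pressure in $\Omega_p$ and the fluid pressure in $\Omega_f$. We take $\bu$ piecewise quadratic and $\xi$ piecewise linear, both continuous on $\overline\Omega_p$ and on $\overline\Omega_f$ separately. The pore pressure $p$ is continuous and piecewise linear on $\overline\Omega_p$. Homogeneous Dirichlet conditions may be imposed on $\bu$ and $p$ on parts of $\partial\Omega$. With $\bp=(\xi,p)$ and test functions $\bv$ and $\bq=(\eta,q)$, the discrete problem is
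\begin{equation}\label{eq:model}
\begin{aligned}
a(\bu,\bv)+a_\beta(\bu,\bv)+b(\bv,\bp)&=\langle f_1,\bv\rangle,\\
b(\bu,\bq)-c(\bp,\bq)&=\langle f_2,\bq\rangle,
\end{aligned}
\end{equation}
where
\begin{align*}
a(\bu,\bv)&=\int_{\Omega_p\cup\Omega_f}2\mu\,\epsilon(\bu):\epsilon(\bv)+\int_\Sigma\gamma\,[\bu]_t\cdot[\bv]_t,\\
a_\beta(\bu,\bv)&=\frac12\int_{\Omega_f}\big((\bm\beta\cdot\nabla)\bu\cdot\bv-(\bm\beta\cdot\nabla)\bv\cdot\bu\big),\\
b(\bv,\bp)&=\sum_{T\in\mathcal T_h}\Big(-\int_T\xi\dvg\bv+\int_{\partial T\cap\Sigma}p\,\bv|_T\cdot\bn_T\Big),\\
c(\bp,\bq)&=\int_{\Omega_p}\big(\lambda^{-1}(\xi-\alpha p)(\eta-\alpha q)+c_0\,pq+\kappa\nabla p\cdot\nabla q\big).
\end{align*}
Here $\epsilon$ is the symmetric gradient, $\bn_T$ is the outward normal of $T$, and $[\,\cdot\,]_t$ is the tangential part of the jump across $\Sigma$. The coefficients are bounded measurable functions into which the time step has been absorbed. The shear modulus or viscosity $\mu$ is positive. The compressibility $\lambda^{-1}$, the storage $c_0$ and the slip coefficient $\gamma$ are nonnegative. The permeability $\kappa$ is a symmetric positive semidefinite matrix, $\alpha$ is the Biot--Willis coefficient, and $\bm\beta$ is a convective field. For $\bm\beta=0$ this is the formulation of \cite{BHKMR}. For $\Omega_f=\emptyset$ and $c_0=\alpha^2/\lambda$ it is the system of \cite{CPZ}.

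To an element $T$ we assign all integrals over $T$ and its boundary term in $b$. A fluid element also receives the slip integrals over its facets. Summing over $T\subset\Omega_i$ gives matrices $A^{(i)}$, $A_\beta^{(i)}$, $B^{(i)}$ and $C^{(i)}$. Where $\Sigma$ runs between two subdomains, they therefore share the traces of $p$ and of the solid displacement.

\subsection{Two classes of linear systems}
Until Section \ref{sec:cells} we use only the following structure.

\begin{assumption}\label{ass:alg}
The unknowns form two groups, $w=(\bu,\bp)$, and the system $\cA w=f$ has the nonsingular matrix
\[
\cA=\sum_{i=1}^N R^{(i)T}\cA^{(i)}R^{(i)},\qquad
\cA^{(i)}=\begin{bmatrix}A^{(i)}&B^{(i)T}\\ B^{(i)}&-C^{(i)}\end{bmatrix}.
\]
The matrix $R^{(i)}$ selects the unknowns of subdomain $i$ from each group, and $A^{(i)}$ and $C^{(i)}$ are symmetric positive semidefinite.
\end{assumption}

Nothing is required of $B^{(i)}$. Problem \eqref{eq:model} with $\bm\beta=0$ satisfies the assumption whenever it is uniquely solvable. Nonsymmetric systems are brought to this form as follows. We write $L_s=(L+L^T)/2$ and $L_a=(L-L^T)/2$.

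\begin{lemma}\label{lem:double}
Let $L=\sum_iR^{(i)T}L^{(i)}R^{(i)}$ be nonsingular, with every $L_s^{(i)}$ positive semidefinite. On two copies of the unknowns, the matrices
\begin{equation}\label{eq:double}
\cA^{(i)}=\begin{bmatrix}L_s^{(i)}&L_a^{(i)}\\ -L_a^{(i)}&-L_s^{(i)}\end{bmatrix}
\end{equation}
satisfy Assumption \ref{ass:alg}. The solution of $\cA(\bu,\bp)=(f,-f)$ is $\bu=\bp=L^{-1}f$.
\end{lemma}
\begin{proof}
The matrices \eqref{eq:double} have the required form. Subtracting and adding the block rows of $\cA(\bu,\bp)=(f_1,f_2)$ gives the equivalent equations $L(\bu+\bp)=f_1-f_2$ and $L^T(\bu-\bp)=f_1+f_2$.
\end{proof}

We call \eqref{eq:double} the \emph{doubled system}. For $\bm\beta\ne0$ we change the sign of the second equation in \eqref{eq:model} and apply the lemma to
\begin{equation}\label{eq:L}
L^{(i)}=\begin{bmatrix}A^{(i)}+A_\beta^{(i)}&B^{(i)T}\\ -B^{(i)}&C^{(i)}\end{bmatrix},\qquad
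L_s^{(i)}=\begin{bmatrix}A^{(i)}&0\\0&C^{(i)}\end{bmatrix}.
\end{equation}
Complex subdomain matrices with positive semidefinite Hermitian part are covered through their real form.

\section{Interface spaces and the reduced system}\label{sec:reduced}

\subsection{Subspace decomposition}
An unknown that belongs to more than one subdomain is an \emph{interface} unknown (subscript $\Gamma$). All others are \emph{interior} (subscript $I$). Let $X^{(i)}$ be the Euclidean space indexed by the interface unknowns of subdomain $i$, and let $X=\bigoplus_iX^{(i)}$. A vector of $X$ holds several copies of each interface unknown. We call the copies \emph{continuous} if they agree, and \emph{balanced} if they add up to zero. Set
\[
\widehat X=\{x\in X:\ \text{the first group is balanced and the second is continuous}\}.
\]
In $\widehat X^\perp$ the first group is continuous and the second is balanced. Let $J$ be the orthogonal projection onto $\widehat X^\perp$. We call $Jx$ the \emph{jump} of $x$.

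We fix any partition of the interface unknowns into \emph{classes} $\cF$. In practice these are the subdomain faces, edges and vertices, and a class contains unknowns of both groups. Let $\cN_\cF$ be the set of subdomains that have an unknown in $\cF$, and put
\[
m=\max_i\#\{\cF:\ i\in\cN_\cF\}.
\]
The projection $\chi_\cF$ keeps the entries that belong to $\cF$ and sets the others to zero. It commutes with $J$, and we write $J_\cF=J\chi_\cF$.

\subsection{Subdomain energies}
The homogeneous solutions on subdomain $i$ form the space
\[
Y^{(i)}=\{y=(\bu,\bp):\ (\cA^{(i)}y)_I=0\}.
\]
It carries the semidefinite inner product
\[
\langle y,y'\rangle_i=\bu^TA^{(i)}\bu'+\bp^TC^{(i)}\bp',
\]
with seminorm $|\cdot|_i$. We arrange the interface values and reactions of $y$ into an \emph{input} and an \emph{output}, both in $X^{(i)}$:
\[
\cI y=\begin{bmatrix}(A^{(i)}\bu+B^{(i)T}\bp)_\Gamma\\ \bp_\Gamma\end{bmatrix},\qquad
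\cO y=\begin{bmatrix}\bu_\Gamma\\ (C^{(i)}\bp-B^{(i)}\bu)_\Gamma\end{bmatrix}.
\]
Let $Z^{(i)}=\cI Y^{(i)}$ be the space of admissible inputs, and let $Y_0^{(i)}=\{y\in Y^{(i)}:\cI y=0\}$. In Biot's model an input consists of tractions and pressures, and $Y_0^{(i)}$ contains the rigid motions of a floating subdomain. We denote the direct sums over $i$ by $Y$, $Z$ and $Y_0$.

\begin{lemma}\label{lem:green}
For all $y,y'\in Y^{(i)}$,
\begin{equation}\label{eq:green}
(\cI y)^T\cO y'=\langle y,y'\rangle_i.
\end{equation}
Moreover, the orthogonal complement of $Z^{(i)}$ in $X^{(i)}$ is $\cO Y_0^{(i)}$.
\end{lemma}
\begin{proof}
The interior reactions vanish, so the product in \eqref{eq:green} can be extended over all unknowns of the subdomain. It equals
\[
\bu'^T(A^{(i)}\bu+B^{(i)T}\bp)+\bp^T(C^{(i)}\bp'-B^{(i)}\bu'),
\]
and the terms with $B^{(i)}$ cancel.

By the symmetry of \eqref{eq:green}, $\cO Y_0^{(i)}$ is orthogonal to $Z^{(i)}$. If $\cI y=\cO y=0$, then $y_\Gamma=0$ and $\cA^{(i)}y=0$. Hence $\cA R^{(i)T}y=0$ and $y=0$. So $\cO$ is injective on $Y_0^{(i)}$, and
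\[
\dim Z^{(i)}+\dim\cO Y_0^{(i)}=\dim Y^{(i)}\ge\dim X^{(i)},
\]
because $Y^{(i)}$ is defined by one equation per interior unknown.
\end{proof}

By \eqref{eq:green} and symmetry, $\langle y,y'\rangle_i$ depends only on the two inputs. We can therefore define symmetric positive semidefinite forms on $Z^{(i)}$ and $Z$ by
\begin{equation}\label{eq:G}
G^{(i)}(\cI y,\cI y')=\langle y,y'\rangle_i,\qquad G(x,x')=\sum_{i=1}^NG^{(i)}(x^{(i)},x'^{(i)}).
\end{equation}
We write $|x|_G^2=G(x,x)$. Applying $G^{(i)}$ means solving a subdomain problem with Neumann data for $\bu$ and Dirichlet data for $\bp$.

\subsection{The reduced system}
Split the load as $f=\sum_iR^{(i)T}f^{(i)}$. Consider subdomain vectors $w^{(i)}$ whose residuals $(r_{\bu},r_{\bp})=\cA^{(i)}w^{(i)}-f^{(i)}$ vanish at the interior unknowns. Their inputs are $(r_{\bu,\Gamma},\bp_\Gamma)$ and their outputs are $(\bu_\Gamma,-r_{\bp,\Gamma})$. They are the restrictions of the solution exactly when all values are continuous and all residuals are balanced. This says that the input lies in $\widehat X$ and the output in $\widehat X^\perp$. In particular,
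\begin{equation}\label{eq:unique}
y\in Y,\quad \cI y\in\widehat X,\quad\cO y\in\widehat X^\perp\quad\Longrightarrow\quad y=0.
\end{equation}

Fix one such family $w_0$, with input $x_0$ and output $z_0$, for which $x_0\in\widehat X$. Remark \ref{rem:start} shows how to compute it. The restrictions of the solution are $w_0+y_*$ for some $y_*\in Y$. Let $\widehat Z=Z\cap\widehat X$.

\begin{lemma}\label{lem:spd}
The form $G$ is positive definite on $\widehat Z$, and $x_*=\cI y_*$ is the unique solution in $\widehat Z$ of
\begin{equation}\label{eq:reduced}
G(x_*,x)=-z_0^Tx\qquad\forall x\in\widehat Z.
\end{equation}
If $y\in Y$ and $\cI y=x_*$, then $y_*-y$ is the only $y_0\in Y_0$ with $z_0+\cO(y+y_0)\in\widehat X^\perp$.
\end{lemma}
\begin{proof}
Let $x=\cI y\in\widehat Z$ and $|x|_G=0$. Then $G(x,\cdot)$ vanishes on $Z$, so $\cO y\in Z^\perp$. By Lemma \ref{lem:green}, $\cO y=\cO y_0$ for some $y_0\in Y_0$. Applying \eqref{eq:unique} to $y-y_0$ gives $y=y_0$, and so $x=0$.

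Since $x_0$ and $x_0+\cI y_*$ lie in $\widehat X$, we have $x_*\in\widehat Z$. Testing $z_0+\cO y_*\in\widehat X^\perp$ with $x\in\widehat Z$ gives \eqref{eq:reduced}. The last assertion follows from \eqref{eq:unique}.
\end{proof}

We denote the operator of \eqref{eq:reduced} by $\widehat G:\widehat Z\to\widehat Z'$. For Biot's model it is the reduced operator of \cite{CPZ}, except that no displacement unknowns have been kept primal.

\section{Scaling, constraints and the preconditioner}\label{sec:prec}

\subsection{Scaling operators}
Let $Z_\cF=\{x\in Z:\chi_\cF x=x\}$ be the admissible inputs supported on $\cF$, and put
\[
\Lambda_\cF=J_\cF Z,\qquad\Lambda_\cF^0=J_\cF Z_\cF\subset\Lambda_\cF.
\]
The inclusion can be strict, since part of an equilibrated traction need not be equilibrated. Define the quadratic forms
\begin{align*}
S_\cF(j)&=\min\{|x|_G^2:\ x\in Z_\cF,\ J_\cF x=j\},&&j\in\Lambda_\cF^0,\\
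\widetilde S_\cF(j)&=\min\{|x|_G^2:\ x\in Z,\ J_\cF x=j\},&&j\in\Lambda_\cF.
\end{align*}
The first is the cost of removing a jump by changes on $\cF$ alone. The second is the least energy with which that jump can occur. Both are computed from the subdomains in $\cN_\cF$. Setting the other components of $x$ to zero shows that
\begin{equation}\label{eq:Stilde}
\widetilde S_\cF(J_\cF x)\le\sum_{i\in\cN_\cF}G^{(i)}(x^{(i)},x^{(i)})\qquad\forall x\in Z.
\end{equation}

Two competitors in the first minimum differ by an element of $\widehat Z$. By Lemma \ref{lem:spd} the minimizer is unique, and we denote it by $D_\cF j$. The linear map $D_\cF$ is the deluxe scaling of \cite{DW} for the energies \eqref{eq:G}. It couples all fields on $\cF$.

\subsection{Adaptive constraints}
Fix $\tau\ge1$. Represent the form $\tau\widetilde S_\cF-S_\cF$ on $\Lambda^0_\cF$ by a symmetric matrix, and let $\Lambda_\cF^\Delta$ be spanned by its eigenvectors with nonnegative eigenvalues. Then
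\begin{equation}\label{eq:tol}
S_\cF(j)\le\tau\,\widetilde S_\cF(j)\qquad\forall j\in\Lambda_\cF^\Delta,
\end{equation}
and no subspace of $\Lambda_\cF^0$ of larger dimension has this property. The partially assembled space is
\[
\widetilde Z=\{x\in Z:\ J_\cF x\in\Lambda_\cF^\Delta\ \text{for all }\cF\}\supset\widehat Z.
\]
The number of primal constraints on $\cF$ is
\[
n_\cF=\dim\Lambda_\cF-\dim\Lambda_\cF^\Delta.
\]

\subsection{The preconditioner}
On $\widetilde Z$ we define
\[
P_D=\sum_\cF D_\cF J_\cF,\qquad E_D=I-P_D.
\]
The vector $P_Dx$ lies in $Z$ and has the same jump as $x$. Thus $P_D$ is a projection of $\widetilde Z$ into itself, and $E_D$ is a projection onto $\widehat Z$. For $r\in\widehat Z'$ we set $M^{-1}r=E_D\widetilde x$, where $\widetilde x\in\widetilde Z$ solves
\begin{equation}\label{eq:prec}
G(\widetilde x,x)=r(E_Dx)\qquad\forall x\in\widetilde Z.
\end{equation}
We say that $M^{-1}$ is \emph{well defined} if \eqref{eq:prec} is solvable for every $r$. This holds exactly when $E_D$ annihilates all $x\in\widetilde Z$ with $|x|_G=0$, and then $E_D\widetilde x$ is unique.

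Problem \eqref{eq:prec} is solved as in BDDC. A constraint on $\cF$ has the form $\sum_{i\in\cN_\cF}\varphi_i(x^{(i)})=0$, and we take the numbers $\varphi_i(x^{(i)})$ as coarse unknowns. The subspace on which they all vanish is a direct sum over the subdomains. Eliminating it leaves a coarse problem with at most $\sum_\cF|\cN_\cF|\,n_\cF$ unknowns, coupled only through a common subdomain or class. The subdomain problems now prescribe outputs, that is, Dirichlet data for $\bu$ and Neumann data for $\bp$. These are the boundary conditions of the FETI-DP and BDDC blocks of \cite{CPZ}, imposed here on the coupled equations.

\begin{remark}\label{rem:start}
No further global problem is needed to start or to finish. Given $j\in JZ$, choose $x'\in Z$, linearly in $j$, with $J_\cF x'-\chi_\cF j\in\Lambda_\cF^\Delta$ for all $\cF$. This is the coarse problem with inhomogeneous constraints. Then
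\[
\mathcal Rj=x'-\sum_\cF D_\cF(J_\cF x'-\chi_\cF j)
\]
defines a right inverse $\mathcal R:JZ\to Z$ of $J$. Any family that solves the interior equations differs from the solution by an element of $Y$, so its input $x$ satisfies $Jx\in JZ$. Subtracting homogeneous solutions with input $\mathcal RJx$ gives $w_0$.

At the end, the vector $z=z_0+\cO y$ of Lemma \ref{lem:spd} is orthogonal to $\widehat Z=(I-\mathcal RJ)Z$. Hence $z-\mathcal R^Tz\in Z^\perp=\cO Y_0$, while $\mathcal R^Tz\in JZ\subset\widehat X^\perp$. So $y_0$ is found locally from $\cO y_0=\mathcal R^Tz-z$.
\end{remark}

\section{Convergence rate estimates}\label{sec:conv}

\subsection{The condition number}
The next lemma is the semidefinite form of a standard argument; compare \cite{MS2}. It remains valid when each pair $(\Lambda_\cF^\Delta,D_\cF)$ is replaced by any subspace of $\Lambda^0_\cF$ together with a linear right inverse of $J_\cF$ from that subspace into $Z_\cF$. We call these \emph{admissible pairs}.

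\begin{lemma}\label{lem:abstract}
For $\omega\ge1$ the following statements are equivalent.
\begin{enumerate}
\item[(a)] $|P_Dx|_G^2\le\omega|x|_G^2$ for all $x\in\widetilde Z$.
\item[(b)] $|E_Dx|_G^2\le\omega|x|_G^2$ for all $x\in\widetilde Z$.
\item[(c)] $M^{-1}$ is well defined, and the eigenvalues of $M^{-1}\widehat G$ lie in $[1,\omega]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume (a), and let $x_1=E_Dx$ and $x_2=P_Dx$. We may suppose that $|x_1|_G>0$. For every real $t$ we have $P_D(x_2+tx_1)=x_2$, so $|x_2|_G^2\le\omega|x_2+tx_1|_G^2$. Minimizing over $t$ gives
\[
G(x_1,x_2)^2\le(1-\omega^{-1})|x_1|_G^2|x_2|_G^2.
\]
Hence $2|G(x_1,x_2)|\le(1-\omega^{-1})|x_1|_G^2+|x_2|_G^2$, and $|x|_G^2\ge\omega^{-1}|x_1|_G^2$. This is (b). The converse follows by exchanging the two projections.

Assume (b). By Lemma \ref{lem:spd}, $E_D$ annihilates the vectors of zero energy. So $M^{-1}$ is well defined and symmetric, and
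\begin{equation}\label{eq:var}
r(M^{-1}r)=\max_{x\in\widetilde Z}\big(2r(E_Dx)-|x|_G^2\big).
\end{equation}
Restricting the maximum to $\widehat Z$ gives the lower bound $r(\widehat G^{-1}r)$. Inserting (b) gives the upper bound $\omega\,r(\widehat G^{-1}r)$. This is (c).

Finally, assume (c), fix $x\in\widetilde Z$, and take $r=\omega^{-1}\widehat GE_Dx$ in \eqref{eq:var}. Then
\[
2\omega^{-1}|E_Dx|_G^2-|x|_G^2\le r(M^{-1}r)\le\omega^{-1}|E_Dx|_G^2,
\]
which is (b).
\end{proof}

We can now prove the general bound.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:alg} hold and let $\tau\ge1$. Then $M^{-1}$ is well defined, and all eigenvalues of $M^{-1}\widehat G$ lie in $[1,m^2\tau]$. In particular,
\[
\cond(M^{-1}\widehat G)\le m^2\tau.
\]
Through the doubled system, the same holds for every nonsingular matrix assembled from subdomain matrices with positive semidefinite symmetric part.
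\end{theorem}
\begin{proof}
Let $x\in\widetilde Z$. In each subdomain at most $m$ of the vectors $D_\cF J_\cF x$ are nonzero. By \eqref{eq:G}, \eqref{eq:tol} and \eqref{eq:Stilde},
\[
|P_Dx|_G^2\le m\sum_\cF S_\cF(J_\cF x)\le m\tau\sum_\cF\sum_{i\in\cN_\cF}G^{(i)}(x^{(i)},x^{(i)})\le m^2\tau|x|_G^2.
\]
The claims follow from Lemmas \ref{lem:abstract} and \ref{lem:double}.
\end{proof}

Thus $k$ conjugate gradient steps multiply the error in $|\cdot|_G$ by at most
\[
2\Big(\frac{m\sqrt\tau-1}{m\sqrt\tau+1}\Big)^k.
\]
By \eqref{eq:G}, the squared error is the sum over the subdomains of the $A^{(i)}$-energy of the error in $\bu$ and the $C^{(i)}$-energy of the error in $\bp$. For \eqref{eq:model} this rate holds for all coefficient fields, meshes, subdomain shapes and boundary conditions for which the discrete problem is uniquely solvable.

\subsection{Minimality of the constraints}
The \emph{local data} of $\cF$ are the matrices $\cA^{(i)}$ for $i\in\cN_\cF$, the lists of their interface unknowns, and the identification of the copies on $\cF$. They are all that is used to construct $\Lambda_\cF^\Delta$ and $D_\cF$.

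\begin{proposition}\label{prop:min}
Let $(\Lambda',D')$ be an admissible pair on $\cF$ with $\dim\Lambda_\cF-\dim\Lambda'<n_\cF$. There is a system that satisfies Assumption \ref{ass:alg}, has the same local data on $\cF$, and has the following property. Whatever admissible pairs are used on the other classes, either $M^{-1}$ is not well defined or $M^{-1}\widehat G$ has an eigenvalue larger than $\tau$.
\end{proposition}
\begin{proof}
Keep only the subdomains in $\cN_\cF$, and join them only along $\cF$. Attach each copy of each of their other interface unknowns separately to one new subdomain, with $A^{(0)}=\varepsilon^{-1}I$, $B^{(0)}=0$ and $C^{(0)}=\varepsilon I$. Every input of the new subdomain is admissible, and $G^{(0)}(x,x)=\varepsilon x^Tx$.

A null vector of the new system has orthogonal input and output, so its energy is zero by \eqref{eq:green}. It therefore vanishes on the new subdomain. On the old subdomains its interface values and reactions then vanish outside $\cF$. Its extension by zero is a null vector of the original system. Hence the new system is nonsingular.

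Since $\dim\Lambda'>\dim\Lambda_\cF^\Delta$, there is $j\in\Lambda'$ with $S_\cF(j)>\tau\widetilde S_\cF(j)$. Take a minimizer for $\widetilde S_\cF(j)$, and extend it to the new subdomain so that all other jumps vanish. The resulting $x$ lies in $\widetilde Z$, and $|x|_G^2=\widetilde S_\cF(j)+O(\varepsilon)$. For small $\varepsilon$,
\[
|P_Dx|_G^2=|D'j|_G^2\ge S_\cF(j)>\tau|x|_G^2.
\]
So (c) of Lemma \ref{lem:abstract} fails for $\omega=\tau$. By \eqref{eq:var}, a well defined preconditioner gives no eigenvalue below one, and the claim follows.
\end{proof}

This is a worst-case statement about local rules. For a particular global matrix, fewer constraints may suffice.

\section{Size of the coarse space}\label{sec:size}
Theorem \ref{thm:main} is useful only if the numbers $n_\cF$ are small. We first bound them by a property of single subdomains. Since this property does not compare neighbours, jumps between subdomains and changes of the physical model play no part in it.

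\subsection{A criterion on single subdomains}

\begin{lemma}\label{lem:count}
Suppose that for each $i\in\cN_\cF$ there is a subspace $Y_1^{(i)}\subset Y^{(i)}$ of codimension at most $\nu_i$ such that
\begin{equation}\label{eq:crit}
|(\chi_\cF\cI y)^T\cO y'|\le\sqrt\tau\,|y|_i|y'|_i\qquad\forall y,y'\in Y_1^{(i)}.
\end{equation}
Then $n_\cF\le2\sum_{i\in\cN_\cF}\nu_i$.
\end{lemma}
\begin{proof}
Since $\langle\cdot,\cdot\rangle_i$ is semidefinite, $Y_1^{(i)}$ has an algebraic complement $Y_c^{(i)}$ that is orthogonal to it. Let $Y_2^{(i)}$ consist of those $y\in Y_1^{(i)}$ for which $\chi_\cF\cI y$ is orthogonal to $\cO Y_c^{(i)}$. Its codimension in $Y^{(i)}$ is at most $2\nu_i$. For $y\in Y_2^{(i)}$, splitting $y'$ along $Y_1^{(i)}\oplus Y_c^{(i)}$ shows that the inequality in \eqref{eq:crit} holds for all $y'\in Y^{(i)}$.

Let $y\in Y_2^{(i)}$. Every $y'\in Y_0^{(i)}$ has $|y'|_i=0$, so $\chi_\cF\cI y$ is orthogonal to $\cO Y_0^{(i)}$. By Lemma \ref{lem:green}, $\chi_\cF\cI y=\cI y''$ for some $y''\in Y^{(i)}$. Taking $y'=y''$ and using \eqref{eq:green} gives $|y''|_i^2\le\tau|y|_i^2$. Put $\nu=2\sum_i\nu_i$. We have found a subspace $Z_2\subset Z$ of codimension at most $\nu$ such that
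\[
\chi_\cF x\in Z_\cF,\qquad|\chi_\cF x|_G^2\le\tau|x|_G^2\qquad\forall x\in Z_2.
\]

Choose a linear map $\mathcal H:\Lambda_\cF\to Z$ with $J_\cF\mathcal Hj=j$ and $|\mathcal Hj|_G^2=\widetilde S_\cF(j)$. The $j$ with $\mathcal Hj\in Z_2$ form a subspace of codimension at most $\nu$ in $\Lambda_\cF$. For such $j$, the vector $\chi_\cF\mathcal Hj$ competes in the minimum that defines $S_\cF(j)$. So $j\in\Lambda_\cF^0$ and $S_\cF(j)\le\tau\widetilde S_\cF(j)$. The maximality of $\dim\Lambda_\cF^\Delta$ gives $n_\cF\le\nu$.
\end{proof}

To verify \eqref{eq:crit}, let $\Theta$ be any diagonal matrix on the unknowns of subdomain $i$ that agrees with $\chi_\cF$ on the interface. We use the same letter for its two diagonal blocks. The computation that gave \eqref{eq:green} now gives
\begin{equation}\label{eq:comm}
(\chi_\cF\cI y)^T\cO y'=\bu^TA^{(i)}\Theta\bu'+\bp'^TC^{(i)}\Theta\bp+\bp^T(B^{(i)}\Theta-\Theta B^{(i)})\bu'.
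\end{equation}
The coupling enters only through a commutator. This lets us treat the terms on $\Sigma$ without fractional norms.

\subsection{Assumptions and norms for the coupled model}\label{sec:cells}
We return to \eqref{eq:model}. Suppose that $\Omega$ has a second conforming simplicial mesh, whose members are unions of elements of $\mathcal T_h$ and are called \emph{cells}. A cell \emph{touches} $\cF$ if its closure contains the node of an unknown of $\cF$. Let $k_\cF$ be the number of such cells. A cell that touches some class is an \emph{interface cell}. By a face of a cell we mean an open subsimplex of dimension $d-1$.

\begin{assumption}\label{ass:cells}\leavevmode
\begin{enumerate}
\item[(i)] The subdomains, $\Omega_p$ and $\Omega_f$ are unions of cells. Interface unknowns located in the same open subsimplex of the cell mesh belong to the same class.
\item[(ii)] Each interface cell $K$ is shape regular with diameter $H_K$, and its mesh is shape regular and quasi-uniform with size $h_K$. Every element of $K$ has a vertex in the interior of $K$. For each face $\sigma\subset\Sigma$ of $K$, every facet in $\overline\sigma$ has a vertex in $\sigma$.
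\item[(iii)] There is $\rho\ge1$ such that on each interface cell $K$, for some numbers $\mu_K>0$ and $\kappa_K\ge0$,
\[
\mu_K\le\mu\le\rho\mu_K,\qquad\kappa_KI\le\kappa\le\rho\kappa_KI,\qquad H_K|\bm\beta|\le\rho\mu_K.
\]
Here $\kappa=0$ on fluid cells and $\bm\beta=0$ on porous cells. On interface cells, $\lambda^{-1}$, $\alpha$ and $c_0$ are constant on each element, and $\gamma$ is constant on each facet.
\item[(iv)] At the nodes of a cell face $\sigma\subset\Sigma$, the field $\bu$ is written in normal and tangential components. Each of the two normal components belongs only to the subdomain on its own side.
\end{enumerate}
\end{assumption}

The usual subdomain faces, edges and vertices satisfy the condition on classes in (i). The vertex conditions in (ii) can be arranged by splitting the offending facets, and then the offending elements, at their barycentres. The convention (iv) is always possible, because the slip term does not involve these normal components. No relation is assumed between the numbers $\mu_K$ and $\kappa_K$ of different cells, even within one subdomain.

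Let $H/h$ be the largest ratio $H_K/h_K$ over the interface cells, and put $\ell=1+\log(H/h)$. From now on, $C$ denotes constants that depend only on $\rho$ and on the shape regularity and quasi-uniformity in (ii). We write $\|\cdot\|_U$ for the norm of $L^2(U)$, and
\[
\|v\|_{1,K}^2=\|\nabla v\|_K^2+H_K^{-2}\|v\|_K^2.
\]
Besides the inequalities of Korn and Poincar\'e, we use the stability of the Taylor--Hood element on meshes in which every element has an interior vertex \cite{DST}. On an interface cell it states that, for continuous piecewise linear $\xi$ with $\int_K\xi=0$,
\begin{equation}\label{eq:TH}
\|\xi\|_K\le C\sup_{\bv}\frac{\int_K\xi\dvg\bv}{\|\bv\|_{1,K}},
\end{equation}
where $\bv$ runs over the continuous piecewise quadratic fields that vanish on $\partial K$.

Fix $\cF$ and $i\in\cN_\cF$, and let $\cK$ be the set of cells in $\Omega_i$ that touch $\cF$. We drop the superscript from the matrices in \eqref{eq:L}. For a subdomain vector $w=(\bu,\xi,p)$ we set $|w|_s^2=w^TL_sw$ and
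\[
\tn w^2=|w|_s^2+\sum_{K\in\cK}\Big(\mu_K\|\bu\|_{1,K}^2+\kappa_K\|p\|_{1,K}^2+\frac1{\mu_K}\|\xi\|_K^2+\frac{h_K}{\mu_K}\|p\|_{\partial K\cap\Sigma}^2\Big).
\]
The term with $\kappa_K$ is absent on fluid cells.

\subsection{Cutoff and stability estimates}
We use a cutoff of the kind found in \cite[Section 4.6]{TW}. On the cell boundaries, let $\theta$ be the indicator function of the open subsimplices that carry unknowns of $\cF$. Inside a cell $K$, let $\theta$ be the sum of the functions
\[
\vartheta_\sigma=\frac{t_*}{t_0+t_*}
\]
over the faces $\sigma$ of $K$ that carry such unknowns. Here $t_0$ is the barycentric coordinate that vanishes on $\sigma$, and $t_*$ is the least of the others. The function $\vartheta_\sigma$ equals one on $\sigma$ and zero on the other faces.

Let $\delta$ be the distance to the $(d-2)$-dimensional skeleton of $K$. Since $\delta\le H_K(t_0+t_*)$, we have $0\le\theta\le d+1$ and $|\nabla\theta|\le C/\delta$ in $K$. Let $\Theta$ multiply each unknown by the value of $\theta$ at its node. By (i), $\Theta$ agrees with $\chi_\cF$ on the interface. It vanishes on the closure of every cell that does not touch $\cF$.

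\begin{lemma}\label{lem:cut}
For all subdomain vectors $w$ and $w'$,
\[
|\Theta w|_s\le C\ell\,\tn w,\qquad|w^T(L_a\Theta-\Theta L_a)w'|\le C\ell\,\tn w\,\tn{w'}.
\]
\end{lemma}
\begin{proof}
Only the cells $K\in\cK$ contribute. We first show that
\begin{equation}\label{eq:hardy}
\|(h_K+\delta)^{-1}v\|_K\le C\ell\,\|v\|_{1,K}\qquad\forall v\in H^1(K).
\end{equation}
Scale to $H_K=1$ and extend $v$ to $\mathbb R^d$. In the plane, $\|v\|_{L^s}^2\le Cs\|v\|_{H^1}^2$ for $s\ge2$. H\"older's inequality on discs of radius $r\le1$, with $s=2+|\log r|$, gives
\[
\|v\|_{\{\delta<r\}}^2\le Cr^2(1+|\log r|)\|v\|_{1,K}^2.
\]
For $d=3$ the planar estimate is applied on the planes orthogonal to an edge and integrated along it. Dividing by $r^2$ and summing over dyadic $r$ between $h_K$ and $1$ proves \eqref{eq:hardy}.

Now let $v$ be a finite element function. Equivalence of norms on polynomials gives
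\begin{equation}\label{eq:L2}
\|\Theta v\|_U\le C\|v\|_U\qquad\text{for every element or facet }U.
\end{equation}
The nodal values of $\theta$ on an element $T$ differ by at most $Ch_K/(h_K+\delta)$, with $\delta$ evaluated at any point of $T$. Subtracting one of these values and using an inverse inequality, we get
\[
\|\nabla\Theta v\|_T\le C\|\nabla v\|_T+C\|(h_K+\delta)^{-1}v\|_T.
\]
Together with \eqref{eq:hardy} and \eqref{eq:L2}, this gives
\begin{equation}\label{eq:H1}
\|\Theta v\|_{1,K}\le C\ell\,\|v\|_{1,K}.
\end{equation}

The terms of $|\Theta w|_s^2$ with $\mu$ and $\kappa$ are bounded by \eqref{eq:H1} and (iii). On each element $\Theta\xi-\alpha\Theta p=\Theta(\xi-\alpha p)$, and on each facet of $\Sigma$ we have $[\Theta\bu]_t=\Theta[\bu]_t$. By \eqref{eq:L2}, the terms with $\lambda^{-1}$, $c_0$ and $\gamma$ are therefore at most $C|w|_s^2$, whatever the values of these coefficients. This proves the first estimate.

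The commutator consists of terms $a_\beta(\Theta\bu,\bv)-a_\beta(\bu,\Theta\bv)$ and $b(\Theta\bv,\bp)-b(\bv,\Theta\bp)$, with one argument taken from $w$ and the other from $w'$. By (iii), \eqref{eq:L2} and \eqref{eq:H1}, their integrals over $K$ are bounded by $C\ell\mu_K\|\bu\|_{1,K}\|\bv\|_{1,K}$ and $C\ell\|\xi\|_K\|\bv\|_{1,K}$, respectively.

There remain the integrals over the faces $\sigma\subset\Sigma$ of $K$. Since $\theta$ is constant on $\sigma$, the function $p\,\Theta\bv-(\Theta p)\bv$ vanishes on every facet that does not meet $\partial\sigma$. The other facets belong to elements on which $\delta\le Ch_K$. By \eqref{eq:L2}, the discrete trace inequality on these elements, and \eqref{eq:hardy},
\[
\Big|\int_\sigma\big(p\,\Theta\bv-(\Theta p)\bv\big)\cdot\bn_K\Big|
\le C\|p\|_\sigma\,h_K^{1/2}\|(h_K+\delta)^{-1}\bv\|_K
\le C\ell\,h_K^{1/2}\|p\|_\sigma\|\bv\|_{1,K}.
\]
The second estimate follows from the Cauchy--Schwarz inequality over $K\in\cK$, with the weights $\mu_K$ and $\mu_K^{-1}$.
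\end{proof}

We call $w=(\bu,\xi,p)$ \emph{normalized} if, for every $K\in\cK$, the field $\bu$ is orthogonal in $L^2(K)$ to the rigid motions, $\int_K\xi=0$, and, when $K$ is porous, $\int_Kp=0$. These are at most $\frac12(d^2+d+4)$ linear conditions per cell.

\begin{lemma}\label{lem:stab}
If $w$ is normalized and $(Lw)_I=0$ or $(L^Tw)_I=0$, then $\tn w\le C|w|_s$.
\end{lemma}
\begin{proof}
The inequalities of Korn and Poincar\'e on each cell give
\begin{equation}\label{eq:korn}
\sum_{K\in\cK}\big(\mu_K\|\bu\|_{1,K}^2+\kappa_K\|p\|_{1,K}^2\big)\le C|w|_s^2.
\end{equation}
Fix $K\in\cK$. Let $\bv$ be a finite element field supported in $K$ that vanishes on $\partial K$, except for its normal component on faces in $\Sigma$. By (iv) it involves only interior unknowns, and it does not contribute to the slip term. The rows of $L$ and $L^T$ that belong to $\bv$ differ only in the signs of $a_\beta$ and $b$. In both cases (iii) gives
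\begin{equation}\label{eq:test}
\Big|\int_K\xi\dvg\bv-\int_{\partial K\cap\Sigma}p\,\bv\cdot\bn_K\Big|\le C\mu_K\|\bu\|_{1,K}\|\bv\|_{1,K}.
\end{equation}
Taking $\bv=0$ on $\partial K$ and using \eqref{eq:TH}, we obtain $\|\xi\|_K\le C\mu_K\|\bu\|_{1,K}$.

Next let $\sigma\subset\Sigma$ be a face of $K$. Let $\phi$ be the piecewise linear function on $\overline\sigma$ that equals one at the vertices in $\sigma$ and zero at those on $\partial\sigma$. By (ii), on each facet $\phi$ dominates a barycentric coordinate, so
\[
\|p\|_\sigma^2\le C\int_\sigma\phi\,p^2.
\]
The function $\phi p$ is continuous, piecewise quadratic, and zero on $\partial\sigma$. Let $\bv$ equal $\phi p\,\bn_K$ on $\sigma$ and vanish at all other nodes. Then $\|\bv\|_{1,K}\le Ch_K^{-1/2}\|p\|_\sigma$. Inserting $\bv$ in \eqref{eq:test} and using the bound on $\xi$ gives
\[
h_K^{1/2}\|p\|_\sigma\le C\mu_K\|\bu\|_{1,K}.
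\]
We square the bounds on $\xi$ and $p$, divide by $\mu_K$, sum over $K$, and apply \eqref{eq:korn}.
\end{proof}

Combining the last three lemmas gives the estimate for the coupled model.

\begin{theorem}\label{thm:size}
Let \eqref{eq:model} be uniquely solvable and let Assumption \ref{ass:cells} hold. There is $C_0\ge1$, depending only on $\rho$ and on the shape regularity and quasi-uniformity in (ii), with the following property. If $\tau\ge C_0(1+\log(H/h))^2$, then on every class
\[
n_\cF\le(d^2+d+4)\,k_\cF\quad\text{if }\bm\beta=0,\qquad
n_\cF\le2(d^2+d+4)\,k_\cF\quad\text{for the doubled system}.
\]
For the smallest such $\tau$,
\[
\cond(M^{-1}\widehat G)\le C_0\,m^2\Big(1+\log\frac Hh\Big)^2.
\]
\end{theorem}
\begin{proof}
Let $\bm\beta=0$, and let $Y_1^{(i)}$ consist of the normalized elements of $Y^{(i)}$. They satisfy $(Ly)_I=0$ and $|y|_i=|y|_s$. The last term of \eqref{eq:comm} equals $-(0,\bp)^T(L_a\Theta-\Theta L_a)(\bu',0)$, and setting one group of unknowns to zero does not increase $\tn\cdot$. Hence \eqref{eq:comm} and Lemmas \ref{lem:cut} and \ref{lem:stab} give, for $y,y'\in Y_1^{(i)}$,
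\[
|(\chi_\cF\cI y)^T\cO y'|\le|y|_s|\Theta y'|_s+|y'|_s|\Theta y|_s+C\ell\,\tn y\,\tn{y'}\le C\ell\,|y|_i|y'|_i.
\]
So \eqref{eq:crit} holds for $\tau\ge C_0\ell^2$, with $\nu_i=\frac12(d^2+d+4)\,\#\cK$. Each cell lies in one subdomain, and Lemma \ref{lem:count} gives the first bound on $n_\cF$.

In the doubled system, an element of $Y^{(i)}$ is a pair $y=(w_1,w_2)$ of subdomain vectors with
\[
(L(w_1+w_2))_I=0,\qquad(L^T(w_1-w_2))_I=0,\qquad|y|_i^2=|w_1|_s^2+|w_2|_s^2.
\]
Let $Y_1^{(i)}$ consist of the pairs in which both vectors are normalized. This doubles $\nu_i$. Lemma \ref{lem:stab}, applied to $w_1\pm w_2$, gives $\tn{w_1}+\tn{w_2}\le C|y|_i$. The right side of \eqref{eq:comm} is now
\[
w_1^TL_s\Theta w_1'+w_2'^TL_s\Theta w_2-w_2^T(L_a\Theta-\Theta L_a)w_1',
\]
and Lemma \ref{lem:cut} bounds its absolute value by $C\ell|y|_i|y'|_i$. Lemma \ref{lem:count} applies again. The condition number estimate is Theorem \ref{thm:main}.
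\end{proof}

If each subdomain consists of a bounded number of cells and the classes are the usual faces, edges and vertices, then $m$ and $k_\cF$ are bounded. We then have the classical bound $C(1+\log(H/h))^2$ with a bounded number of constraints per subdomain. It includes the limits $\lambda^{-1}=0$, $c_0=0$ and $\kappa=0$ whenever the problem remains uniquely solvable, and it does not need the relation $c_0=\alpha^2/\lambda$ assumed in \cite{CPZ}. Inf-sup stability was used only on single interface cells.

\section{Conclusion}
A nonsingular system assembled from matrices with positive semidefinite symmetric part can be reduced to a positive definite interface problem with nonnegative subdomain energies. Local eigenvalue problems then give a BDDC/FETI-DP preconditioner with a prescribed condition number bound, as they do for elliptic problems. For the Biot model and its coupling to a free fluid, under Assumption \ref{ass:cells}, a polylogarithmic bound is reached with a number of constraints proportional to the number of cells along the interface.

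The method uses exact subdomain solves, and in the nonsymmetric case these have twice the original size. Outside Assumption \ref{ass:cells}, for instance when convection dominates in the interface cells, Theorem \ref{thm:main} still applies, but we have not bounded the coarse space. The paper is theoretical, and the practical cost of the method remains to be measured.

\end{document}
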